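# Nonparanormal Graph Estimation from Strongly Dependent Observations at the Independent-Sample Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Roeder and Liu proved that, under an irrepresentable condition, a nonparanormal graph with $d$ nodes, degree $s$ and minimum signal $\tau$ can be recovered from order $s^2\tau^{-2}\log d$ independent observations. We keep their conditions on the graph, lower the sample size, and remove independence. The latent data may have an arbitrary covariance across observations, shared by all variables, whose strength we measure by an index $K$. When the regression vectors have bounded $\ell_1$-norm, order $\tau^{-2}\log d+\sqrt{K\log d}$ observations suffice. This is minimax optimal up to a factor $\sqrt{\log K}$ in the second term. In particular, one trajectory of a random walk, seen through unknown monotone transformations, is as useful as an independent sample up to a constant. In sufficiently high dimensions the dependence need not be known.

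## 1 Introduction

We study the recovery of the conditional independence graph $\mathcal G$ of a random vector $X=(X_1,\dots,X_d)^T$. In the nonparanormal model (Liu et al., 2009), unknown monotone transformations turn $X$ into a Gaussian vector with correlation matrix $\Sigma$. The edges of $\mathcal G$ are the nonzero off-diagonal entries of $\Sigma^{-1}$.

For independent observations, Liu et al. (2012) and Xue and Zou (2012) estimate $\Sigma$ by transformed rank correlations. Zhao, Roeder and Liu (2012) project this estimate onto the positive semidefinite cone and apply the neighborhood pursuit of Meinshausen and Bühlmann (2006). Their Theorem 4.2 and Corollary 4.3 give exact recovery when $n\gg s^2\tau^{-2}\log d$. Sparse spectral norm bounds were later proved by Mitra and Zhang (2014) and Barber and Kolar (2018). The closest recent work is Zhao (2026). It shows that the normal-score correlation matrix is entrywise within order $(\log d+\log\log n)/n$ of the latent sample correlation matrix, and deduces estimation rates once $n\gtrsim s\log d$.

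Less is known for dependent observations. Bounds for rank correlations under mixing conditions (Fan et al., 2016; Han, 2018) deteriorate as the mixing slows, and for random walks sample correlations do not concentrate at all (Yule, 1926). If the Gaussian values are observed, one can model the dependence or remove it linearly (Allen and Tibshirani, 2012; Zhou, 2014). One can also learn from a Glauber trajectory without mixing (Shen et al., 2026). These methods do not apply with unknown margins, because the empirical distribution of a variable need not approach its marginal distribution. Ning and Liu (2013) allow unknown margins in a matrix-variate model, but use independent copies of the data matrix.

In this paper we show that the dependence can be removed from ranks alone. We estimate each whitened latent column by the mean of a Gaussian restricted to a cone, correct the bias of the resulting inner products, and then run the projection and regressions of Zhao, Roeder and Liu. The price of dependence turns out to be an additive term in the sample size, and we prove that such a term is necessary.

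Conditioning latent Gaussians on ranks underlies the rank likelihood of Hoff (2007). The comparison with a latent oracle, including the conditioning argument for cross terms, follows Zhao (2026). To our knowledge, the whitening bound, the bias correction and the resulting sample complexity are new.

Section 2 sets up the model and Section 3 describes the estimator. Section 4 states the guarantees, Section 5 gives examples, and the appendices contain all proofs.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_\infty$ the largest absolute row sum, and $\|\cdot\|_F$ the Frobenius norm. The standard normal density and distribution function are $\phi$ and $\Phi$. Constants $c,C>0$ may change from line to line. They may depend on the parameters $\gamma,\alpha,\delta,\psi$ introduced below and on nothing else. Centering costs one observation, so we index the observations by $0,\dots,n$.

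**Definition 2.1** (Dependent Nonparanormal Sample). *The data form a matrix $(X_{aj})$, $0\le a\le n$, $1\le j\le d$. For unknown non-decreasing functions $f_j$, defined on the ranges of the variables, the entries $Z_{aj}=f_j(X_{aj})$ are jointly centered Gaussian with*
$$\operatorname{Cov}(Z_{aj},Z_{bk})=R_{ab}\Sigma_{jk},$$
*where $R\succ0$ is arbitrary and $\Sigma\succ0$ is a correlation matrix.*

Every row is nonparanormal with graph $\mathcal G$, and $R=I$ is the independent model. Almost surely, each observed column has the same ranks $\pi_j$ as the latent column $z_j$. The *dependence index* is
$$K=\frac{\max_{a\ne b}\,(R_{aa}+R_{bb}-2R_{ab})/2}{\min\{v^TRv:\ \|v\|=1,\ v^T\mathbf 1=0\}}\ \ge1. \tag{2.1}$$
It equals $1$ for independent data. If $R$ has unit diagonal, then $K\le2/\Lambda_{\min}(R)$.

Let $H\in\mathbb R^{n\times(n+1)}$ have orthonormal rows orthogonal to $\mathbf 1$, and put
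$$A=HRH^T,\qquad T=A^{-1/2}H,\qquad w_j=Tz_j .$$
Rescaling $R$ changes neither the law of the ranks nor $K$, so we assume $\Lambda_{\min}(A)=1$. The matrix $W=(w_1,\dots,w_d)$ has $n$ independent $N(0,\Sigma)$ rows. Our target is the unobservable *oracle matrix* $S^o\succeq0$, with entries $S^o_{jk}=\langle w_j,w_k\rangle/(\|w_j\|\|w_k\|)$.

The ranks $\pi_j$ reveal exactly that $w_j$ belongs to the open convex cone
$$\mathcal C_j=\{Tz:\ z\text{ has ranks }\pi_j\}.$$
We use three properties of Gaussian measures on cones. Below, $W_2$ is the quadratic Wasserstein distance.

**Lemma 2.2.** *Fix a nonempty open convex cone in $\mathbb R^p$. For $P\succeq I/4$, let $\Pi_P$ be $N(0,P^{-1})$ conditioned on this cone. Then:*

1. *Every $1$-Lipschitz $F$ satisfies $\Pi_P(|F-\mathbb EF|\ge u)\le2e^{-u^2/8}$.*
2. *$\mathbb E\|v\|^2\le4p$ for $v\sim\Pi_P$.*
3. *$W_2(\Pi_P,\Pi_{P'})\le8\sqrt p\,\|P-P'\|$ for $P,P'\succeq I/4$.*

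## 3 Whitened Neighborhood Pursuit

We treat $R$ as known until Section 3.4. Fix a confidence parameter $L\ge\max\{1,\log d\}$ and define
$$N=\sqrt{K\{L+\log(n+1)\}},\qquad \mathcal E=L+N\log^2(e+n/N). \tag{3.1}$$

### 3.1 Whitening from Ranks

Let $m_j=\mathbb E[w_j\mid\pi_j]$, the mean of a standard Gaussian conditioned on $\mathcal C_j$. While $\|w_j\|^2$ is about $n$, the ranks miss at most order $\mathcal E$ of it.

**Lemma 3.1** (Whitening Error). *For every $R$ and $j$, with probability at least $1-Ce^{-3L}$ we have $\|w_j-m_j\|^2\le C\mathcal E$.*

### 3.2 Bias Correction

The pilot estimate of $\Sigma_{jk}$ is $\tilde\rho_{jk}=\langle m_j,m_k\rangle/n$. To remove its bias, define
$$\Psi_t(x,y)=\langle x,y\rangle-\tfrac t2\big(\|x\|^2+\|y\|^2\big).$$
Let $\mathbb E_t$ denote expectation over standard Gaussian vectors $x,y\in\mathbb R^n$ with cross-covariance $tI$, conditioned on $(x,y)\in\mathcal C_j\times\mathcal C_k$. Set
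$$\Gamma_{jk}(t)=t+\frac1n\Big\{\Psi_t(m_j,m_k)-\mathbb E_t\Psi_t(x-m_j,\,y-m_k)\Big\}. \tag{3.2}$$
Given $\gamma\in(0,1)$, start from $t=\tilde\rho_{jk}$ and apply $t\leftarrow\Gamma_{jk}(t)$ a total of $\lceil\log_2n\rceil$ times. Before each step, clip $t$ to $|t|\le1-\gamma/8$. Call the result $\widehat S_{jk}$, and put $\widehat S_{jj}=1$.

Each $\mathcal C_j$ is the image of an orthant under a linear map with condition number polynomial in $n$ and $K$. Hence log-concave sampling (Lovász and Vempala, 2007) approximates these expectations in randomized polynomial time. All our results allow an arbitrary error of $1/n$ in $\tilde\rho_{jk}$ and in each evaluation of $\Gamma_{jk}$.

### 3.3 Projection and Pursuit

We first declare every pair with $|\tilde\rho_{jk}|>1-\gamma/2$ to be an edge, and set its endpoints aside. On the remaining nodes we run the two convex programs of Zhao, Roeder and Liu (2012). With the smoothed norm
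$$\|Y\|^\mu_{\max}=\max\Big\{\langle U,Y\rangle-\tfrac\mu2\|U\|_F^2:\ \textstyle\sum_{j,k}|U_{jk}|\le1\Big\},$$
these are
$$\widetilde S\in\arg\min_{S\succeq0}\|\widehat S-S\|^\mu_{\max}, \tag{3.3}$$
$$\widehat b_j\in\arg\min_b\ b^T\widetilde S_{\setminus j,\setminus j}\,b-2\widetilde S_{\setminus j,j}^T\,b+\lambda\|b\|_1. \tag{3.4}$$
The estimate $\widehat{\mathcal G}$ consists of the declared edges and those given by the supports of the $\widehat b_j$.

### 3.4 Unknown Dependence

View $Z_{0j},\dots,Z_{nj}$ as points in $L^2$. Their distances $D_{ab}$ do not depend on $j$, and $A=-\frac12H(D_{ab}^2)H^T$. By the Gaussian sign formula, the angle at $a$ in the triangle $(a,b,c)$ is $\pi$ times the probability that $X_{aj}$ lies between $X_{bj}$ and $X_{cj}$. We estimate this probability by its frequency over the $d$ columns.

Set $\widehat D_{01}=1$. The law of sines gives $\widehat D_{0a}$ from the triangle $(0,1,a)$, and then $\widehat D_{ab}$, for $1\le a<b$, from the triangle $(0,a,b)$. We replace $A$ by $\widehat A=-\frac12H(\widehat D_{ab}^2)H^T$, and report failure if this is not positive definite. The unknown scale is irrelevant because it does not change the cones.

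## 4 Statistical Properties

Our first theorem says that the corrected matrix tracks the oracle more closely than the oracle tracks $\Sigma$.

**Theorem 4.1** (Oracle Approximation). *If $n\ge C\mathcal E$, then with probability at least $1-Ce^{-L}$,*
$$|\tilde\rho_{jk}-\Sigma_{jk}|\le C\sqrt{\mathcal E/n}\quad\text{for all }j\ne k,$$
$$|\widehat S_{jk}-S^o_{jk}|\le C\sqrt{\mathcal EL}\,/n\quad\text{whenever }|\Sigma_{jk}|\le1-\gamma/4. \tag{4.1}$$

In particular, these entries are estimated at the parametric rate $\sqrt{L/n}$, with a constant free of $K$.

Let $I_j$ and $J_j$ be the neighbors and non-neighbors of node $j$. We impose the conditions of Zhao, Roeder and Liu (2012).

**Assumption 1** (Irrepresentable Condition). *For some $\alpha\in(0,1)$, $\delta\in(0,1]$ and $\psi\ge1/\delta$, every node with $I_j\neq\emptyset$ satisfies*
$$\text{(C.1)}\ \ \|\Sigma_{J_jI_j}\Sigma_{I_jI_j}^{-1}\|_\infty\le\alpha;\qquad \text{(C.2)}\ \ \Lambda_{\min}(\Sigma_{I_jI_j})\ge\delta,\quad \|\Sigma_{I_jI_j}^{-1}\|_\infty\le\psi .$$

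Suppose $\mathcal G$ has at least one edge, and let $\beta_j=\Sigma_{I_jI_j}^{-1}\Sigma_{I_jj}$. Let $\tau$ be the smallest absolute entry of these vectors, $s=\max_j|I_j|$, and $M=1+\max_j\|\beta_j\|_1$. Since $\beta_j^T\Sigma_{I_jI_j}\beta_j\le1$,
$$s\tau^2\le1/\delta,\qquad s\tau\le M\le1+\sqrt{s/\delta}. \tag{4.2}$$

**Theorem 4.2** (Graph Recovery). *Under Definition 2.1 and Assumption 1, take $\gamma=\min\{1-\alpha,\delta\}$, $0<\mu\le L/n$ and $0<\lambda\le\tau/\psi$. There is a constant $C_0=C_0(\alpha,\delta,\psi)$ such that, if*
$$n\ \ge\ C_0\Big(\frac{L}{\lambda^2}+M^2\mathcal E+Ms\sqrt{\mathcal E}\Big), \tag{4.3}$$
*then $\mathbb P(\widehat{\mathcal G}=\mathcal G)\ge1-Ce^{-L}$.*

For independent data, $\mathcal E\le C(L+\log^4n)$ and $M^2\le Cs$. The earlier requirement $s^2\log d/(\lambda^2n)\to0$ therefore implies (4.3) for some $L\to\infty$. So Theorem 4.2 covers the earlier consistency regime, and the degree no longer multiplies $\lambda^{-2}\log d$.

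**Corollary 4.3.** *In the setting of Theorem 4.2, let $3\le n\le d$ and $\lambda=\tau/\psi$. There is a constant $C_1=C_1(\alpha,\delta,\psi,M)$ such that $\mathbb P(\widehat{\mathcal G}=\mathcal G)\ge1-C/d$ whenever*
$$n\ \ge\ C_1\Big(\frac{\log d}{\tau^2}+\sqrt{K\log d}\Big). \tag{4.4}$$

The degree may grow in this corollary. The next result removes the need to know $R$.

**Theorem 4.4** (Unknown Dependence). *If $A$ is replaced by $\widehat A$, then Theorem 4.2 and Corollary 4.3 hold with the failure probability increased by at most $Cn^4K^3\|\Sigma\|_F^2/d^2$.*

Condition (4.3) forces $K\le n^2$, and $\|\Sigma\|_F^2\le d\|\Sigma\|$. The extra term thus vanishes, for example, when $n=d^{o(1)}$ and $\|\Sigma\|\le d^{0.99}$.

Finally, both terms of (4.4) are needed, even by estimators that know $R$ and use more than ranks.

**Theorem 4.5** (Lower Bound). *There are universal constants $c,d_0>0$ with the following property. Let $d\ge d_0$ be even, $0<\tau\le1/2$, $K\ge1$, and*
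$$1\le n\le c\left(\frac{\log d}{\tau^2}+\sqrt{\frac{K\log d}{\log(e+K/\log d)}}\right).$$
*Then there is a stationary correlation matrix $R$ of index at most $K$ for which every estimator fails, with probability at least $1/2$, on some model whose graph is a perfect matching with all edge correlations equal to $\tau$.*

These models have $M\le3/2$ and satisfy Assumption 1 with $\delta=\psi=1$ and any $\alpha$.

## 5 Examples

We evaluate (4.4) for several kinds of dependence, with $\alpha,\delta,\psi,M$ fixed.

| Dependence across observations | Index $K$ | Sufficient order of $n$ |
|---|---|---|
| Independent or equicorrelated | $1$ | $\tau^{-2}\log d$ |
| Stationary with unit variance and spectral density bounded below (long memory allowed) | $O(1)$ | $\tau^{-2}\log d$ |
| AR(1) with any coefficient $\varrho\in[0,1)$ | $\le2n$ | $\tau^{-2}\log d$ |
| Random walk | $\le2n$ | $\tau^{-2}\log d$ |

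For AR(1), the numerator of (2.1) is $1-\varrho^n\le n(1-\varrho)$ and the denominator is at least $(1-\varrho)/(1+\varrho)$. For the random walk, the numerator is $n/2$. The denominator is at least $1/4$, because a vector orthogonal to $\mathbf 1$ has norm at most twice that of its partial sums.

In both cases $\sqrt{K\log d}\le\sqrt{2n\log d}$, which is a small fraction of $n$ once $n\ge C\log d$. The guarantee is therefore uniform in the mixing time, even when that time far exceeds the length of the record.

## 6 Conclusion

When $M$ is bounded, dependence between observations does not change the order of the sample size for nonparanormal graph recovery until $K$ reaches about $\tau^{-4}\log d$. Beyond that point the sample size grows like $\sqrt{K\log d}$, up to a logarithmic factor. Our results require the same $R$ for all variables. We have not optimized the dependence on $M$ or the dimension requirement in Theorem 4.4, and the logarithmic gap between (4.4) and Theorem 4.5 remains open.

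## Appendix A: Proofs of Lemmas 2.2 and 3.1

**Proof of Lemma 2.2.** The measure $\Pi_P$ is strongly log-concave with parameter $1/4$. Such measures satisfy the concentration inequality in part 1. They also satisfy the transportation and logarithmic Sobolev inequalities
$$W_2^2(\Pi',\Pi_P)\le8\,\mathrm{KL}(\Pi'\|\Pi_P)\le16\,\mathbb E_{\Pi'}\|\nabla\log(d\Pi'/d\Pi_P)\|^2$$
(Otto and Villani, 2000; Bakry et al., 2014). The length of a standard Gaussian vector is independent of its direction. Conditioning on a cone therefore preserves $\mathbb E\,v^TPv=p$, which gives part 2. For $\Pi'=\Pi_{P'}$ the gradient above is $(P-P')v$, and part 3 follows. ∎

The next lemma shows that a sorted noisy sample has a short approximate description. Its second step uses moment matching, as in Ghosal and van der Vaart (2001).

**Lemma A.1.** *For each $p\ge1$ there is a set $\mathcal Q_p\subset\mathbb R^p$ with $\log|\mathcal Q_p|\le C\log^2(ep)$ and the following property. For every $a\in[0,1]^p$, some $q\in\mathcal Q_p$ satisfies $\mathbb E\|\operatorname{sort}(a+\xi)-q\|^2\le C\log(ep)$, where $\xi\sim N(0,I_p)$.*

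*Proof.* Let $F_a(t)=p^{-1}\sum_i\Phi(t-a_i)$ and $q_i(a)=F_a^{-1}(i/(p+1))$. Since $\Phi\le C\phi$ on $(-\infty,1]$ and $1-\Phi\le C\phi$ on $[-1,\infty)$, we have $F_a(1-F_a)\le CF_a'$. Thus
$$|t-t'|\le C\,|\operatorname{logit}F_a(t)-\operatorname{logit}F_a(t')|. \tag{A.1}$$

*Step 1: concentration around the quantiles.* Let $y=\operatorname{sort}(a+\xi)$. The number of coordinates below $t$ is a sum of independent Bernoulli variables with mean $pF_a(t)$. For $u>0$, Chernoff's bounds give
$$\mathbb P\big(\pm\log\{pF_a(y_i)/i\}>u\big)\le\exp\{-i(e^{\pm u}-1\mp u)\}\le\exp\{-ci\min(u,u^2)\}.$$
Hence $\mathbb E\log^2\{pF_a(y_i)/i\}\le C/i$. The same holds with $1-F_a$ and $p+1-i$ in place of $F_a$ and $i$. Subtracting the two logarithms and using (A.1),
$$\mathbb E(y_i-q_i(a))^2\le C/i+C/(p+1-i).$$
Summing over $i$ gives $\mathbb E\|y-q(a)\|^2\le C\log(ep)$.

*Step 2: a net for the quantiles.* Cramér's inequality for Hermite functions gives $|\Phi^{(k)}|\le\sqrt{k!}$. Expand $\Phi(t-a_i)$ in powers of $a_i$. If the first $\lceil C\log(ep)\rceil$ empirical moments of $a$ and $a'$ agree to within $c/p^2$, the expansion shows that $\sup|F_a-F_{a'}|\le1/(4p^2)$. Then (A.1) gives $|q_i(a)-q_i(a')|\le C/p$.

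Rounding these moments divides $[0,1]^p$ into at most $\exp\{C\log^2(ep)\}$ classes. Let $\mathcal Q_p$ contain $q(a')$ for one $a'$ in each class. ∎

**Proof of Lemma 3.1.** Drop the index $j$. Both $w$ and $\pi$ are functions of $Hz\sim N(0,A)$, and $A\succeq I$. We may therefore take $z=a+\xi$, where $\xi\sim N(0,I_{n+1})$ and $a$ is an independent centered Gaussian vector with $Ha\sim N(0,A-I)$ and $a_0=0$. By (2.1), each coordinate of $a$ has variance at most $2K$. So $\|a\|_\infty\le4N$ with probability at least $1-e^{-3L}$.

Cover $[-4N,4N]$ by $B$ disjoint unit intervals, where $N\le B\le CN$. Form a deterministic set $\mathcal Q\subset\mathbb R^{n+1}$ from all outcomes of the following steps:

1. Choose occupancy numbers $p_1+\dots+p_B=n+1$.
2. For each occupied interval, choose an element of $\mathcal Q_{p_i}$ and shift it by the left endpoint of the interval.
3. Concatenate these vectors and sort.

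There are at most $\exp\{CB\log(e+n/B)\}$ occupancy vectors. Concavity of $\log^2(e+x)$ gives
$$\sum_{i:\,p_i\ge1}\log^2(ep_i)\le CB\log^2(e+n/B)\le C\mathcal E .$$
Hence $\log|\mathcal Q|\le C\mathcal E$.

Fix $a$ with $\|a\|_\infty\le4N$, and apply Lemma A.1 to its coordinates in each interval. Sorting is $1$-Lipschitz, so some $q\in\mathcal Q$ has $\mathbb E_\xi\|\operatorname{sort}(z)-q\|^2\le C\mathcal E$. By Gaussian concentration, $\|\operatorname{sort}(z)-q\|\le r:=C\sqrt{\mathcal E}$ except with probability $e^{-3L}$. Let $q^\pi$ be $q$ arranged according to the ranks $\pi$. Since $\|T\|\le1$, the vector $w$ then lies in the ball of radius $r$ around $Tq^\pi$.

Given $\pi$, there are at most $|\mathcal Q|$ such balls. Call a ball *light* if its conditional probability given $\pi$ is below $e^{-3L}/|\mathcal Q|$. The probability that $w$ lies in a light ball is at most $e^{-3L}$.

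Otherwise $w$ lies in a ball that is not light, with center $v$ say. Lemma 2.2(1), applied to the distance from $v$, gives
$$\|m-v\|\le\mathbb E\big[\|w-v\|\ \big|\ \pi\big]\le r+\sqrt{8\log(2|\mathcal Q|e^{3L})}\le C\sqrt{\mathcal E}.$$
The triangle inequality completes the proof. ∎

## Appendix B: Proof of Theorem 4.1

Put $\nu=\sqrt{L/n}$, $\epsilon=\sqrt{\mathcal E/n}$ and $\eta=\epsilon\nu$. Then $\nu\le\epsilon$ and $\eta\ge1/n$, and $\epsilon$ is small by hypothesis. For use in Appendix D, we allow evaluation errors up to $2/n$.

Fix $j\ne k$. Write $\rho=\Sigma_{jk}$, $r_j=w_j-m_j$ and $\ell_j=\|w_j\|/\sqrt n$. Each event below fails with probability at most $Ce^{-3L}$, so a union bound over at most $e^{2L}$ pairs suffices.

Gaussian tail bounds and Lemma 3.1 give
$$|\ell_j-1|+|\ell_k-1|+|S^o_{jk}-\rho|\le C\nu,\qquad \|r_j\|+\|r_k\|\le C\sqrt{\mathcal E}. \tag{B.1}$$
By Cauchy–Schwarz, $\tilde\rho_{jk}=\rho+O(\epsilon)$, which is the first claim. Likewise $\|m_j\|^2/n$ and $\|m_k\|^2/n$ are $1+O(\epsilon)$. Assume now that $|\rho|\le1-\gamma/4$.

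*Step 1: the value of $\Gamma_{jk}$ at the truth.* Expanding the quadratic form gives
$$\Psi_\rho(m_j,m_k)-\Psi_\rho(r_j,r_k)=\Psi_\rho(w_j,w_k)-\langle r_j,w_k-\rho w_j\rangle-\langle r_k,w_j-\rho w_k\rangle. \tag{B.2}$$
The vector $r_j$ is a function of $w_j$. The vector $w_k-\rho w_j$ is independent of $w_j$ and has law $N(0,(1-\rho^2)I)$. So the first inner product, and by symmetry the second, is $O(\sqrt{\mathcal EL})$. Moreover,
$$n^{-1}\Psi_\rho(w_j,w_k)=\ell_j\ell_k(S^o_{jk}-\rho)-\tfrac\rho2(\ell_j-\ell_k)^2=S^o_{jk}-\rho+O(\nu^2).$$

Define the $\sqrt2$-Lipschitz functions $F_\pm(x,y)=\|(x-m_j)\pm(y-m_k)\|$, and let $h_\pm(t)=(\mathbb E_tF_\pm^2)^{1/2}$. Then
$$\Psi_t(x-m_j,y-m_k)=\tfrac{1-t}4F_+^2-\tfrac{1+t}4F_-^2. \tag{B.3}$$
Given $(\pi_j,\pi_k)$, the pair $(w_j,w_k)$ has exactly the law that defines $\mathbb E_\rho$. This is a law $\Pi_P$ in which $P$ has eigenvalues $1/(1\pm\rho)\ge1/2$. Lemma 2.2(1) bounds both the variance and the deviations of $F_\pm$, and yields
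$$|F_\pm(w_j,w_k)-h_\pm(\rho)|\le C\sqrt L .$$
By (B.1), $F_\pm(w_j,w_k)\le C\sqrt{\mathcal E}$. Therefore
$$h_\pm(\rho)\le C\sqrt{\mathcal E},\qquad |F_\pm^2(w_j,w_k)-h_\pm^2(\rho)|\le C\sqrt{\mathcal EL}.$$
So replacing $\Psi_\rho(r_j,r_k)$ in (B.2) by its conditional expectation costs $O(\sqrt{\mathcal EL})$. We conclude that
$$|\Gamma_{jk}(\rho)-S^o_{jk}|\le C\eta. \tag{B.4}$$

*Step 2: contraction.* For $|t|\le1-\gamma/8$, the Gaussian precision matrices at $t$ and $\rho$ differ by at most $C|t-\rho|$ in norm. Lemma 2.2(3) and Minkowski's inequality give
$$|h_\pm(t)-h_\pm(\rho)|\le C\sqrt n\,|t-\rho|.$$
By (B.3),
$$\Gamma_{jk}(t)=\tilde\rho_{jk}+t\Big(1-\frac{\|m_j\|^2+\|m_k\|^2}{2n}\Big)-\frac{1-t}{4n}h_+^2(t)+\frac{1+t}{4n}h_-^2(t).$$
Consequently, simultaneously for all such $t$,
$$|\Gamma_{jk}(t)-\Gamma_{jk}(\rho)|\le C\big(\epsilon+|t-\rho|\big)|t-\rho|. \tag{B.5}$$

Let $u_i$ be the distance from the $i$th iterate to $S^o_{jk}$. Then $u_0\le C'\epsilon$ for some constant $C'$. Suppose $u_i\le C'\epsilon$. The iterate is within $u_i+C\nu\le\gamma/8$ of $\rho$, so it is not clipped. For small $\epsilon$, (B.4) and (B.5) give
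$$u_{i+1}\le C\eta+C\epsilon(u_i+C\nu)+2/n\le C\eta+u_i/2\le C'\epsilon .$$
After $\lceil\log_2n\rceil$ steps the error is at most $2C\eta+u_0/n=O(\eta)$. ∎

## Appendix C: Proofs of Theorem 4.2 and Corollary 4.3

Keep the notation and events of Appendix B, and put $\kappa=1+s/\sqrt n$. Taking $C_0$ large makes $\nu/\lambda$, $M\epsilon$ and $Ms\sqrt{\mathcal E}/n$ as small as desired. By (4.2) and $\lambda\le\tau$, the same is then true of
$$\nu\sqrt s,\qquad s\eta\le M\epsilon\,\frac\nu\lambda,\qquad \kappa\nu,\qquad \frac{\kappa M\eta}{\lambda}=\Big(M\epsilon+\frac{Ms\sqrt{\mathcal E}}n\Big)\frac\nu\lambda. \tag{C.3}$$

*Step 1: the declared edges.* We claim that $|\Sigma_{jk}|\le1-\gamma$ unless $\{j,k\}$ is a connected component of $\mathcal G$.

If $k\in J_j$, then $\Sigma_{kj}=\Sigma_{kI_j}\Sigma_{I_jI_j}^{-1}\Sigma_{I_jj}$ has modulus at most $\alpha$. Otherwise $j$ and $k$ are adjacent, and one of them, say $j$, has a further neighbor $i$. If $k\in I_i$, then (C.2) gives $|\Sigma_{jk}|\le1-\delta$. If $k\in J_i$, then $j\in I_i$ implies $\Sigma_{kj}=\Sigma_{kI_i}\Sigma_{I_iI_i}^{-1}\Sigma_{I_ij}$, which again has modulus at most $\alpha$. This proves the claim.

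The pilot errors are at most $\gamma/4$. Hence every declared edge is a whole component, and all remaining pairs satisfy $|\Sigma_{jk}|\le1-\gamma/4$.

*Step 2: the projection.* For any $Y$ we have $\|Y\|_{\max}-\mu/2\le\|Y\|^\mu_{\max}\le\|Y\|_{\max}$. The restriction of $S^o$ is feasible in (3.3). So on the remaining nodes,
$$\|\widetilde S-S^o\|_{\max}\le2\|\widehat S-S^o\|_{\max}+\mu/2\le C\eta .$$
Let $V=W^TW/n$ and $\check S_{jk}=\ell_j\ell_k\widetilde S_{jk}$. Then $\check S=V+\Delta$ with $\|\Delta\|_{\max}\le C\eta$.

*Step 3: an oracle witness.* We use the primal-dual construction of Wainwright (2009). The events of this step involve only $W$. We impose them for all nodes, with total failure probability $Ce^{-L}$.

If $I_j=\emptyset$, then $|\widetilde S_{kj}|\le C\nu<\lambda/2$ for all $k\ne j$, so $\widehat b_j=0$. Otherwise write $I=I_j$, $\beta=\beta_j$ and $\zeta=\operatorname{sign}\beta$. Gaussian regression gives
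$$w_j=W_I\beta+u_j,\qquad w_k=W_I\theta_k+u_k\quad(k\in J_j),$$
where $\|\theta_k\|_1\le\alpha$. For each $k$, the three objects $W_I,u_j,u_k$ are independent, and the noise variances are at most one.

The standard singular value bound for Gaussian matrices shows that $\Sigma_{II}^{-1/2}V_{II}\Sigma_{II}^{-1/2}$ is within $C\sqrt{(s+L)/n}$ of the identity. Hence $\Lambda_{\min}(V_{II})\ge\delta/2$ and $\|V_{II}^{-1}-\Sigma_{II}^{-1}\|\le C\sqrt{(s+L)/n}$.

Given $W_I$, the vector $V_{II}^{-1}W_I^Tu_k/n$ is centered Gaussian with covariance at most $V_{II}^{-1}/n$. Its Euclidean norm is therefore at most $C\sqrt{(s+L)/n}$. For $k=j$, its entries are also at most $C\nu$ in modulus. Passing from Euclidean to $\ell_1$-norms gives
$$\|V_{II}^{-1}\|_\infty\le C\kappa,\qquad \|V_{II}^{-1}V_{Ik}\|_1\le C\kappa\quad(k\in J_j). \tag{C.4}$$

For fixed $x\neq0$, the ratio $n\,x^T\Sigma_{II}^{-1}x/x^TV_{II}^{-1}x$ has the $\chi^2_{n-|I|+1}$ distribution. Apply this to $x=e_i\pm\zeta/\sqrt{|I|}$, where $e_i$ is a coordinate vector, and polarize. This gives
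$$\|V_{II}^{-1}\zeta\|_\infty\le\frac{n\psi}{n-s+1}+C\nu\sqrt s\le\frac54\psi .$$
Thus $b^o=V_{II}^{-1}(V_{Ij}-\lambda\zeta/2)$ satisfies
$$\|b^o-\beta\|_\infty\le C\nu+5\lambda\psi/8\le3\tau/4,\qquad\|b^o\|_1\le2M. \tag{C.5}$$

The residual $g=w_j-W_Ib^o$ is the orthogonal sum of a projection of $u_j$ and the vector $\lambda W_IV_{II}^{-1}\zeta/2$. So $\|g\|^2/n\le2+\lambda^2s/(2\delta)\le C$. Since $u_k$ is independent of $g$,
$$|V_{kj}-V_{kI}b^o|=|\lambda\theta_k^T\zeta/2+u_k^Tg/n|\le\alpha\lambda/2+C\nu\quad(k\in J_j). \tag{C.6}$$

*Step 4: perturbing the witness.* Since $s\eta$ is small, $\Lambda_{\min}(\check S_{II})\ge\delta/4$. Put $\zeta_i'=\ell_i\ell_j\zeta_i$ and define $b$ by $\check S_{II}b=\check S_{Ij}-\lambda\zeta'/2$. Then $\check S_{II}(b-b^o)=v$, where
$$v=\Delta_{Ij}-\Delta_{II}b^o-\lambda(\zeta'-\zeta)/2,\qquad \|v\|_\infty\le C(M\eta+\lambda\nu).$$
It follows that $\|b-b^o\|_1\le Cs\|v\|_\infty$. Hence $V_{II}(b-b^o)=v-\Delta_{II}(b-b^o)$ has supremum norm at most $2\|v\|_\infty$. By (C.4), for every remaining $k\in J_j$,
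$$\|b-b^o\|_\infty+\big|(\check S_{kj}-\check S_{kI}b)-(V_{kj}-V_{kI}b^o)\big|\le C\kappa(M\eta+\lambda\nu).$$
By (C.3), the right side is an arbitrarily small multiple of $\lambda$. Combining this with (C.5) and (C.6), we obtain $\operatorname{sign}b=\zeta$ and $|\check S_{kj}-\check S_{kI}b|<\ell_j\ell_k\lambda/2$.

The vector with entries $\ell_ib_i/\ell_j$ on $I$ and zeros elsewhere therefore satisfies the optimality conditions of (3.4), strictly outside $I$. Since $\widetilde S\succeq0$ and $\widetilde S_{II}\succ0$, it is the unique minimizer. Its support is $I_j$, which proves Theorem 4.2. ∎

For Corollary 4.3, take $L=\log d$, so that $N\le C\sqrt{K\log d}$. By (4.2), $Ms\sqrt{\mathcal E}\le M^2(\tau^{-2}+\mathcal E)$. Also $\mathcal E/n$ is arbitrarily small once $n/L$ and $n/N$ are large, and $\tau^{-2}\ge\delta$. Hence (4.4) implies (4.3). ∎

## Appendix D: Proof of Theorem 4.4

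The indicator that $X_{aj}$ lies between $X_{bj}$ and $X_{cj}$ is an even function of $w_j$. Its Hermite expansion has no linear term, so its covariance across columns $j$ and $k$ is at most $\Sigma_{jk}^2$. Each angle estimate is therefore unbiased with variance at most $C\|\Sigma\|_F^2/d^2$.

Each $\widehat D_{ab}$ uses at most four angles. Let $\Xi$ be the sum, over all pairs $(a,b)$, of the squared errors of these angles. By Markov's inequality, for a small constant $c_1$ we have $\Xi\le c_1^2/(n^2K^3)$ except with probability $Cn^4K^3\|\Sigma\|_F^2/d^2$. We work on this event.

Every triangle has sides at most $\sqrt{2K}$. Every altitude is the standard deviation of some $v^Tz_j$ with $v^T\mathbf 1=0$ and $\|v\|\ge1$, so it is at least $1$. All sines are thus at least $(2K)^{-1/2}$.

It follows that the relative error of $D_{01}\widehat D_{ab}$ is at most $C\sqrt K$ times the sum of its absolute angle errors. After rescaling $\widehat A$ by $D_{01}^2$, we obtain
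$$\|\widehat A-A\|\le CK^{3/2}\sqrt\Xi\le Cc_1/n .$$
Since $A\succeq I$, the matrix $Q=A^{1/2}\widehat A^{-1}A^{1/2}$ satisfies $\|Q-I\|\le Cc_1/n$.

Now express the computations of Section 3 in the coordinates whitened by $A$. Using $\widehat A$ keeps the cones $\mathcal C_j$. It replaces the identity by $Q$ in the Gaussian precision matrices and in the inner products.

By Lemma 2.2(3), each conditional law moves by at most $C\sqrt n\,\|Q-I\|$ in $W_2$. By Lemma 2.2(2), all vectors involved have root mean square length $O(\sqrt n)$. Cauchy–Schwarz then shows that $\tilde\rho_{jk}$ and $\Gamma_{jk}(t)$ change by at most $C\|Q-I\|$, which is at most $1/n$ for small $c_1$.

This bound is deterministic and uniform over all cones and all $|t|\le1-\gamma/8$. It therefore holds even though $\widehat A$ is computed from the same data. Appendices B and C allow this additional error. ∎

## Appendix E: Proof of Theorem 4.5

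Put the uniform prior on perfect matchings. Let $T_1,T_2$ be the two terms in the bound on $n$.

Suppose first that $T_1\ge T_2$. This case is the usual Gaussian bound (cf. Wang et al., 2010). Take $R=I$ and identity transformations. Each row has Kullback–Leibler divergence at most $d\tau^2/3$ from $N(0,I)$. For large $d$, the logarithm of the number of matchings is at least $(d/4)\log d$. Fano's inequality gives the result for small $c$.

Suppose now that $T_2>T_1$. Then $x=K/\log d\ge16$ and $n\le2cT_2\le x\log d$.

*Step 1: rules based on ranks.* Let $\sigma^2=2/K$ and
$$R_{ab}=(1-\sigma^2)\cos\{(a-b)/n\}+\sigma^2\mathbf 1\{a=b\}.$$
Its index is at most $2/\sigma^2=K$. A latent column has the form
$$Z_a=\sqrt{1-\sigma^2}\,\{U_1\cos(a/n)+U_2\sin(a/n)\}+\sigma\xi_a,$$
where $U_1,U_2,\xi_0,\dots,\xi_n$ are independent standard normal variables.

Put $h=3\sqrt{\log(e+x)}$ and consider the event
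$$U_1\le0,\qquad U_2\ge\tfrac12\sqrt{\log d},\qquad \max_a|\xi_a|\le h .$$
On this event the smooth part increases by at least $\sqrt{\log d}/(6n)$ at each step. For small $c$ this exceeds $2\sigma h$, so the column is increasing.

In two matched columns, corresponding variables have correlation $\tau>0$. By Slepian's inequality, both columns are increasing with probability at least
$$\tfrac14\big\{1-\Phi(\tfrac12\sqrt{\log d})\big\}^2\big(1-2e^{-h^2/2}\big)^{n+1}\ge d^{-2/3}$$
for large $d$. Here the squared factor is $d^{-1/4-o(1)}$, and the last factor is at least $d^{-1/4}$ because $n\le x\log d$.

The $d/2$ matched pairs are independent. So with probability at least $0.99$, two or more true edges have both endpoints among the increasing columns. The four endpoints of two such edges have identical ranks, and their three pairings have equal likelihood. Any matching with two such edges thus has posterior probability at most $1/3$. Every randomized rule based on ranks therefore succeeds with probability at most $0.01+1/3<0.35$.

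*Step 2: reduction to ranks.* We use a Ramsey argument in the manner of Moran et al. (1985). Fix any estimator $\widehat{\mathcal G}$ and let $\varepsilon=0.01$.

For an integer $B$, split $B\Phi(Z_{aj})=Y_{aj}+\Theta_{aj}$ into integer and fractional parts. The matrix $\Phi(Z)$ has a density, whose averages over grid cells converge to it in $L^1$. For large $B$, the following therefore hold under each of the finitely many matchings:

- The law of $(Y,\Theta)$ is within $\varepsilon$ in total variation of the law of $(Y,\Theta')$, where $\Theta'$ is an independent matrix of independent uniform variables on $[0,1)$.
- With probability at least $1-\varepsilon$, no column of $Y$ has ties.

For an integer matrix $y$, let $P(y)$ be the law of $\widehat{\mathcal G}(y+\Theta')$. Given a set of $(n+1)d$ positive integers, assign its smallest $n+1$ elements to column $1$, the next $n+1$ to column $2$, and so on. Each array of ranks then determines a matrix $y$. Color the set by the list of the resulting laws $P(y)$, each rounded to a finite $\varepsilon$-net in total variation.

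There are finitely many colors. By Ramsey's theorem, there is an infinite sequence $k_0<k_1<\cdots$ all of whose subsets of size $(n+1)d$ have the same color. Set
$$X_{aj}=k_{jB+Y_{aj}}+\Theta_{aj}.$$
This is a strictly increasing function of $Z_{aj}$, so Definition 2.1 holds.

With these margins, the success probability of $\widehat{\mathcal G}$ is within $3\varepsilon$ of that of the randomized rank rule specified by the common color. It is therefore at most $0.38$ on average over the matchings, and hence for at least one matching. ∎

## References

ALLEN, G. and TIBSHIRANI, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. *Journal of the Royal Statistical Society, Series B* **74** 721–743.

BAKRY, D., GENTIL, I. and LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

BARBER, R. F. and KOLAR, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics* **46** 3422–3450.

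FAN, J., HAN, F., LIU, H. and VICKERS, B. (2016). Robust inference of risks of large portfolios. *Journal of Econometrics* **194** 298–308.

GHOSAL, S. and VAN DER VAART, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* **29** 1233–1263.

HAN, F. (2018). An exponential inequality for U-statistics under mixing conditions. *Journal of Theoretical Probability* **31** 556–578.

HOFF, P. (2007). Extending the rank likelihood for semiparametric copula estimation. *Annals of Applied Statistics* **1** 265–283.

LIU, H., HAN, F., YUAN, M., LAFFERTY, J. and WASSERMAN, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics* **40** 2293–2326.

LIU, H., LAFFERTY, J. and WASSERMAN, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research* **10** 2295–2328.

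LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* **30** 307–358.

MEINSHAUSEN, N. and BÜHLMANN, P. (2006). High-dimensional graphs and variable selection with the lasso. *Annals of Statistics* **34** 1436–1462.

MITRA, R. and ZHANG, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

MORAN, S., SNIR, M. and MANBER, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* **32** 938–949.

NING, Y. and LIU, H. (2013). High-dimensional semiparametric bigraphical models. *Biometrika* **100** 655–670.

OTTO, F. and VILLANI, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* **173** 361–400.

SHEN, E., WU, T., MAJID, M. and MOITRA, A. (2026). Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.

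WAINWRIGHT, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming. *IEEE Transactions on Information Theory* **55** 2183–2202.

WANG, W., WAINWRIGHT, M. and RAMCHANDRAN, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *IEEE International Symposium on Information Theory*.

XUE, L. and ZOU, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Annals of Statistics* **40** 2541–2571.

YULE, G. U. (1926). Why do we sometimes get nonsense-correlations between time-series? *Journal of the Royal Statistical Society* **89** 1–63.

ZHAO, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

ZHAO, T., ROEDER, K. and LIU, H. (2012). Smooth-projected neighborhood pursuit for high-dimensional nonparanormal graph estimation. *Advances in Neural Information Processing Systems* **25**.

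ZHOU, S. (2014). Gemini: Graph estimation with matrix variate normal instances. *Annals of Statistics* **42** 532–562.
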